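# Category, Measure, Inductive Inference: Full Triality and a Classification of the Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Triality Theorem of Freivalds and Smith says that the effectively null, the effectively meager and, for suitable identification types, the identifiable classes of recursive functions form isomorphic families. It applies to statements that mention only one of the three notions. Whether some identification type allows all three to be permuted at once was left open.

We determine exactly which permutations are possible. For a smooth, countably generated identification type, the truth values of nineteen statements determine the three families up to a single bijection. Every symmetry of these truth values is induced by a bijection, and the bijections can be chosen to form a group. We characterize the types that admit all six permutations and give two such types. We also refute, in every acceptable programming system, the conjecture that reliable learning of minimal programs with confidence is such a type.

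## 1 Introduction

Measure and category are the two classical ways of calling an infinite set small. Under the Continuum Hypothesis, Sierpiński [Sie34] found a bijection of the real line that carries one kind of small set onto the other. Erdős [Erd43] found a bijection that exchanges the two kinds. Only the second result applies to statements in which measure and category occur together.

Both notions have effective versions for recursive functions [Meh73, Lis81, Lut93], and these were compared with learnability in [FFG+95]. Freivalds and Smith then showed that learnability can serve as a third notion of smallness.

**Theorem 1** [FS97, Theorem 7] *For a smooth and powerful identification type there are bijections $\phi,\psi,\eta$ of the recursive $\{0,1\}$ valued functions, with $\eta\psi\phi$ the identity, that carry respectively the identifiable classes onto the meager classes, the meager classes onto the null classes, and the null classes onto the identifiable classes.*

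Its proof also uses two conditions on the type, which together we call regularity.

Theorem 1 is the counterpart of Sierpiński's result. The counterpart of Erdős's result would have $\phi=\psi=\eta$. This is Assertion 20 of [FS97]. It implies their Assertion 21, that the three notions may be permuted cyclically in any set-theoretic statement. Freivalds and Smith showed that both assertions fail for team learning. They left open whether any type satisfies them and conjectured that the type $RMCEX_\varphi$ satisfies Assertion 21. We know of no earlier answer to either question.

In this paper we classify the ways in which the three families can be situated relative to one another (Theorem 9). This gives a necessary and sufficient condition for Assertions 20 and 21, and shows that either of them implies symmetry under all six permutations (Theorem 10). Two types of approximate inference meet the condition (Theorem 14), while $RMCEX_\varphi$ never does (Corollary 19). Each of the three transpositions occurs as the only nontrivial symmetry of some smooth and powerful type (Theorem 16).

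The classification holds for any finite number of countably generated ideals. For one ideal it is folklore (see [Far00]), and Lemma 2 of [FS97] is an instance. Finite invariants are also known for countably categorical Boolean rings with distinguished ideals [App21]. The rings there are countable, whereas our bijections must respect all subsets.

## 2 Technical Preliminaries

$\mathcal R$ is the set of recursive $\{0,1\}$ valued functions, and a *class* is a subset of $\mathcal R$. Strings are binary, $\sqsubseteq$ is the prefix relation, and $f{\restriction}n$ is the string of the first $n$ values of $f$. A class $\{f_0,f_1,\dots\}$ is *enumerable* if $(n,x)\mapsto f_n(x)$ is recursive.

An *ideal* on $X$ is a family of subsets of $X$ that contains the finite sets and is closed under subsets and finite unions. It may contain $X$. It is *countably generated* if it has a countable subfamily such that every member is included in a member of that subfamily. It is *regular* if, in addition, the complement of every member includes an infinite member. Two ideals are *complementary* if $X$ is the union of a member of one and a member of the other.

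A *martingale* is a total recursive function $d$ from strings to nonnegative rationals with $2d(\sigma)=d(\sigma0)+d(\sigma1)$. A class is *null* if one martingale is unbounded along each of its members. (Partial martingales are mentioned in places in [FS97]. We use total ones throughout, so that closure under unions follows by addition.)

A class $C$ is *meager* if there is a uniformly recursive sequence of total string functions $h_k$, with $\sigma\sqsubseteq h_k(\sigma)$, such that each $f\in C$ has a $k$ for which $f$ extends no $h_k(\sigma)$ [Meh73]. A program for the martingale, or for the sequence $(h_k)$, is a *witness* for the class. The null classes and the meager classes form countably generated ideals $\mathcal N$ and $\mathcal M$.

An *inductive inference machine* (IIM) is a total recursive map $L$ from strings to programs. It *converges* on $f$ to $p$ if $L(f{\restriction}n)=p$ for almost all $n$. It *$EX$-identifies* $f$ if, moreover, $p$ computes $f$ [Gol67]. We regard an identification type as the family $\mathcal I$ of its identifiable classes. As in [FS97], $\mathcal I$ is *smooth* if it is an ideal with $\mathcal R\notin\mathcal I$, and *powerful* if it has a member that is neither null nor meager.

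A *tree* is a nonempty decidable set of strings, closed under prefixes, in which every node has two incomparable extensions. The class of recursive paths of $T$ is $[T]$. A tree is *thin* if every path passes through infinitely many nodes with only one child.

The following facts are standard. Part 3 gives Lisagor's theorem [Lis81] that $\mathcal N$ and $\mathcal M$ are complementary.

**Lemma 2**

1. *Enumerable classes are null, meager and $EX$-identifiable. Every $[T]$ includes an infinite enumerable class.*
2. *If $T$ is thin, then $[T]$ is null and meager.*
3. *The class $W$ of functions that take the value 1 on a set of upper density 1 is null, and $\mathcal R-W$ is meager.*
4. *The class $Y$ of functions with arbitrarily long runs of 1's has a null and meager complement.*

Proof: Suppose $d_0,d_1,\dots$ are uniformly recursive martingales with $d_k(\sigma)=1$ for $|\sigma|\le k$. Then $\sum_k2^{-k}d_k$ is a martingale, and it is unbounded wherever some $d_k$ is.

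(1) Let $d_k$ bet everything on $f_k$ from position $k$ on, and let $h_k(\sigma)$ be $\sigma$ followed by $1-f_k(|\sigma|)$. Identification is by enumeration [Gol67]. The leftmost paths through the nodes of $T$ form an infinite enumerable class.

(2) Bet everything on the only child at nodes that have one child, and bet nothing elsewhere. Let $h_k(\sigma)$ be the first extension of $\sigma$ outside $T$.

(3) Multiply the capital by $3/2$ at each 1 and by $1/2$ at each 0. After $n$ bits with $z$ zeros it is $(3/2)^n3^{-z}$, so it is unbounded on every member of $W$. The functions $h_k(\sigma)=\sigma1^{(k+1)(|\sigma|+1)}$ show that $\mathcal R-W$ is meager.

(4) Meagerness follows from $W\subseteq Y$. For $k\ge1$, let $d_k$ divide the positions from $k$ on into blocks of length $k$. On each block it spreads its capital evenly over the $2^k-1$ strings other than $1^k$. It is unbounded on every function without a run of $k$ ones. ☒

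Two kinds of trees will be used to avoid small classes.

**Definition 1** *A nonempty string $\tau$ is* $m$-free *in $T$ if all its extensions of length $m|\tau|$ lie in $T$. A tree is* wide *if every node has an $m$-free extension for every $m\ge2$. A* code *of a wide tree is a program deciding it.*

*Let $d$ be a martingale with $d(\sigma)<1$. Let $r$ be a recursive map from strings to bits with $d(\rho\,r(\rho))\le d(\rho)$ whenever $|\rho|$ is even. The* betting tree *with code $(\sigma,d,r)$ consists of the prefixes of $\sigma$ and the strings reached from $\sigma$ by appending bits, subject to two rules: $d$ stays below 1, and the bit appended to a string $\rho$ of even length is $r(\rho)$. In the code, $d$ and $r$ are given by programs.*

A betting tree is indeed a thin tree. Every node $\tau\sqsupseteq\sigma$ has a child at which $d$ does not increase. Suppose there were no branching above $\tau$. At each odd level the omitted child would have capital at least 1, so the capital on the unique path would drop by at least $1-d(\tau)$. It would eventually become negative. Thinness comes from the even levels.

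Wide trees will be built in stages $m=2,3,\dots$, starting from a single leaf. At stage $m$ we effectively choose a nonempty extension $\tau$ of each leaf, and replace that leaf by all extensions of $\tau$ of length $m|\tau|$. The prefixes of the strings so obtained form a wide tree. Each of its paths passes through a leaf of every stage.

**Lemma 3** *From a string $\sigma$ and a witness for a null class $Z$ one can compute a code of a betting tree whose paths extend $\sigma$ and lie outside $Z$. For a meager class $Z$ the same holds with a thin wide tree. In particular, $\mathcal N$ and $\mathcal M$ are regular.*

Proof: In the first case, scale the martingale so that $d(\sigma)<1$, and let $r(\rho)$ be the least bit that does not increase $d$.

In the second case, start from the leaf $\sigma$. At stage $m$, choose the extension $h_{m-2}(\rho)0$ of the leaf $\rho$. Every path extends a value of each $h_k$, and the nodes $h_{m-2}(\rho)$ have only one child.

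Regularity follows from Lemma 2(1). ☒

## 3 The Full Triality Theorem

The main result rests on three lemmas that involve no computability. Fix a finite nonempty set $S$. A *system* is a finite or countably infinite set $X$ with countably generated ideals $(\mathcal I_i)_{i\in S}$. An *isomorphism* of systems is a single bijection that carries each ideal onto the ideal with the same index.

A subset of a system is a system under the restricted ideals. The *sum* $X\oplus X'$ is the disjoint union, in which a set belongs to the $i$-th ideal iff both of its parts do. A system is the sum of the pieces of any finite partition.

A *chain* is a strictly increasing, possibly empty, sequence of subsets of $S$. We write $(v,c)$ for the chain with first member $v$ and remainder $c$. For $v\subseteq S$, put

$$\mathcal A(v)=\bigcap_{i\in v}\mathcal I_i,\qquad \mathcal B(v)=\text{the least ideal including every }\mathcal I_i\text{ with }i\notin v .$$

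Thus $\mathcal A(\emptyset)$ consists of all subsets of $X$, and $\mathcal B(S)$ of the finite ones.

**Definition 2** *The empty chain is* realized *in $E\subseteq X$ if $E\ne\emptyset$. The chain $(v,c)$ is realized in $E$ if there is an $A\subseteq E$ in $\mathcal A(v)$ such that $c$ is realized in $A-B$ for every $B\in\mathcal B(v)$. The* complex *$\Delta(X)$ is the set of chains realized in $X$.*

Realization in $E$ depends only on the system $E$, and it passes to supersets. No chain is realized in the empty set. Consequently,

$$\text{if $v$ occurs in a realized chain, then }\mathcal A(v)\not\subseteq\mathcal B(v).\tag{$*$}$$

The chain $(S)$ is realized in $E$ iff $E$ has an infinite subset that lies in all the ideals.

**Definition 3** *Let $c=(v_0,\dots,v_{k-1})$. For $0\le a\le k$, let $\mathcal J_a$ be the ideal of subsets of $\mathbb N^k$ whose projection to the first $a$ coordinates is finite. Let $\ell(i)$ be the number of members of $c$ that omit $i$. The* standard system *$X_c$ is $\mathbb N^k$ with the ideals $\mathcal I_i=\mathcal J_{\ell(i)}$. For the empty chain it is a single point.*

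These systems can also be described recursively. Suppose $X\in\mathcal I_i$ for all $i\in v$. Let $v*X$ be the union of countably infinitely many disjoint copies of $X$. For $i\in v$ its $i$-th ideal contains every set. For $i\notin v$ it consists of the sets that meet finitely many copies, each in a member of $\mathcal I_i$. Then $X_{(v,c)}\cong v*X_c$.

**Lemma 4** *$\Delta(X\oplus X')=\Delta(X)\cup\Delta(X')$, and $\Delta(X_c)$ is the set of subchains of $c$.*

Proof: We show by induction on length that a chain realized in neither $E$ nor $E'$ is not realized in $E\cup E'$. This is clear for the empty chain. For $(v,c)$, let $A\subseteq E\cup E'$ belong to $\mathcal A(v)$. There are $B,B'\in\mathcal B(v)$ such that $c$ is realized in neither $(A\cap E)-B$ nor $(A\cap E')-B'$. By induction, $c$ is not realized in $A-(B\cup B')$. This proves the first assertion.

In $X_c$ we have $\mathcal J_0\supseteq\dots\supseteq\mathcal J_k$. Also $\mathcal A(v)=\mathcal J_a$ and $\mathcal B(v)=\mathcal J_b$, where

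$$a=\max(\{0\}\cup\{\ell(i):i\in v\}),\qquad b=\min(\{k\}\cup\{\ell(i):i\notin v\}).$$

If $v$ occurs in a realized chain, then $a<b$ by $(*)$. Hence $v=\{i:\ell(i)\le a\}=v_a$. So only subchains of $c$ are realized.

Conversely, call a set obtained by fixing the first $j$ coordinates a $j$-cylinder. The empty chain is realized in every cylinder. We claim that a subchain beginning with $v_j$ is realized in every $j'$-cylinder with $j'\le j$. Let $A$ be a $j$-cylinder inside the given one. Then $A\in\mathcal A(v_j)$. Since $\mathcal B(v_j)\subseteq\mathcal J_{j+1}$, the set $A-B$ includes a $(j+1)$-cylinder for every $B\in\mathcal B(v_j)$. The claim follows by induction on length. ☒

**Lemma 5** *Every system is isomorphic to a finite sum of standard systems.*

Proof: We prove the following by downward induction on $|v|$. If $X\in\mathcal I_i$ for all $i\in v$, then $X$ is a finite sum of systems $X_c$ in which every member of $c$ includes $v$. The lemma is the case $v=\emptyset$.

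If $v=S$, then $X$ is a finite sum of points or a copy of $X_{(S)}$.

Otherwise, for each $i\notin v$ choose an increasing sequence $E^i_0\subseteq E^i_1\subseteq\cdots$ that generates $\mathcal I_i$. Let $r_i(x)$ be the least $m$ with $x\in E^i_m$. A set belongs to $\mathcal I_i$ iff $r_i$ is bounded on it. Partition $X$ into finitely many pieces according to the first $j\notin v$ that minimizes $r_j(x)$. It suffices to treat one piece, so assume that $r_j\le r_i$ on $X$ for all $i\notin v$.

Each level $\{x:r_j(x)=m\}$ lies in $\mathcal I_j$. By induction it splits into finitely many blocks, each a copy of some $X_c$ in which every member of $c$ includes $v\cup\{j\}$. For $i\notin v$, the function $r_j$ is bounded on every member of $\mathcal I_i$. Therefore a set belongs to $\mathcal I_i$ iff it meets finitely many blocks, each in a member of $\mathcal I_i$.

Group the blocks according to $c$. There are finitely many groups. A finite group is a finite sum of copies of $X_c$. An infinite group is a copy of $v*X_c\cong X_{(v,c)}$. ☒

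**Lemma 6** *If $c$ is nonempty and $c'$ is a subchain of $c$, then $X_c\oplus X_{c'}\cong X_c$.*

Proof: Write $c=(v,c_1)$ and use induction on length. If $c_1$ is empty, both sides are countably infinite. In both, the $i$-th ideal contains all sets for $i\in v$ and only the finite sets otherwise.

Let $c_1$ be nonempty. If $c'$ is a subchain of $c_1$, then by induction $X_{c'}$ is absorbed by the first copy of $X_{c_1}$ in $v*X_{c_1}$. Otherwise $c'=(v,c_1')$ for a subchain $c_1'$ of $c_1$, and

$$X_c\oplus X_{c'}\cong v*(X_{c_1}\oplus X_{c_1'})\cong v*X_{c_1}\cong X_c .$$

☒

Permutations of $S$ act on chains. Let $G(X)$ be the group of permutations that map $\Delta(X)$ onto itself. A bijection $F$ of $X$ *induces* $\pi$ if

$$E\in\mathcal I_i\iff F(E)\in\mathcal I_{\pi(i)}\qquad\text{for all }E\subseteq X\text{ and }i\in S .$$

**Theorem 7** *Two infinite systems are isomorphic iff they have the same complex. For an infinite system $X$, a permutation is induced by a bijection iff it belongs to $G(X)$. The inducing bijections can be chosen so that $F_{\pi\rho}=F_\pi F_\rho$ for all $\pi,\rho\in G(X)$.*

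Proof: Write $X$ as in Lemma 5. Since $X$ is infinite, some summand has a nonempty chain. By Lemma 6 we may delete repeated summands, and also those whose chains are proper subchains of others. By Lemma 4, what remains is one copy of $X_c$ for each maximal member $c$ of $\Delta(X)$. So the complex determines $X$ up to isomorphism. It is plainly invariant under isomorphism.

Let $X^\pi$ be the set $X$ with $i$-th ideal $\mathcal I_{\pi^{-1}(i)}$. Then $\Delta(X^\pi)=\pi\Delta(X)$. A bijection inducing $\pi$ is an isomorphism from $X^\pi$ to $X$, so it exists only if $\pi\in G(X)$.

Finally, the sum $\bigoplus_{\rho\in G(X)}X^\rho$ has complex $\Delta(X)$ and is therefore isomorphic to $X$. On this sum the map $F_\pi(\rho,x)=(\pi\rho,x)$ induces $\pi$. These maps compose as required, and we transport them to $X$. ☒

**Corollary 8** *If the ideals of $X$ are regular and pairwise complementary, then $\Delta(X)$ consists of the subchains of the chains $(S-\{i\},S)$ for $i\in S$. Hence $G(X)$ contains every permutation of $S$.*

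Proof: If $v$ omits two indices, then $X\in\mathcal B(v)$, and $(*)$ excludes $v$.

Fix $i$. For each $j\ne i$ take a member of $\mathcal I_j$ whose complement is in $\mathcal I_i$, and let $A$ be the intersection of these sets. Then $A\in\mathcal A(S-\{i\})$ and $X-A\in\mathcal I_i$. For every $B\in\mathcal I_i$, regularity gives an infinite member of $\mathcal I_i$ inside $A-B$. That set lies in all the ideals. ☒

For $|S|=1$ this says that all regular ideals are isomorphic, which yields Theorem 1.

Now let $S=\{N,M,I\}$ index the ideals $\mathcal N,\mathcal M,\mathcal I$ on $\mathcal R$. We write $\Delta(\mathcal I)$ and $G(\mathcal I)$ for the complex and its group, and we abbreviate $\{N,M\}$ to $NM$, and so on. A *pure statement* is a set-theoretic statement that treats $\mathcal R$ as an abstract set with these three families of subsets. Its truth is preserved by isomorphisms. The statement $P^\pi$ is obtained from $P$ by permuting the three notions according to $\pi$.

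**Theorem 9** *Let $\mathcal I$ be a smooth, countably generated identification type. Every nonempty member of $\Delta(\mathcal I)$ is one of the nineteen nonempty subchains of*

$$\begin{aligned}c_1&=(N,NM,NMI),&c_2&=(N,NI,NMI),\\ c_3&=(M,NM,NMI),&c_4&=(M,MI,NMI).\end{aligned}$$

*Two such types have the same complex iff some bijection of $\mathcal R$ preserves $\mathcal N$, preserves $\mathcal M$ and carries one type onto the other. For a permutation $\pi$, the following are equivalent:*

1. *$\pi\in G(\mathcal I)$;*
2. *$\pi$ is induced by a bijection $F_\pi$ of $\mathcal R$;*
3. *$P$ and $P^\pi$ have the same truth value for every pure statement $P$.*

*The bijections can be chosen so that $F_{\pi\rho}=F_\pi F_\rho$.*

Proof: Since $\mathcal N$ and $\mathcal M$ are complementary, $(*)$ shows that every member of a realized chain contains $N$ or $M$. The chains with this property are the subchains of $c_1,\dots,c_4$. Six have length one, nine have length two and four have length three.

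Clearly (2) implies (1) and (3). To get (1) from (3), apply (3) to the pure statements "$c$ is realized." The rest is Theorem 7. ☒

We can now say exactly when one mapping suffices in Theorem 1. Conditions (2) and (3) below are Assertions 20 and 21 of [FS97].

**Theorem 10 (Full Triality)** *For a smooth identification type $\mathcal I$, the following are equivalent.*

1. *All six permutations of the three notions are induced by bijections $F_\pi$ of $\mathcal R$ with $F_{\pi\rho}=F_\pi F_\rho$.*
2. *There is a bijection $F$ of $\mathcal R$, with $F^3$ the identity, that carries $\mathcal I$ onto $\mathcal M$, $\mathcal M$ onto $\mathcal N$, and $\mathcal N$ onto $\mathcal I$.*
3. *Cyclic permutations of the three notions preserve the truth value of every pure statement.*
4. *$\mathcal I$ is regular, and some member of $\mathcal I$ has a null and meager complement.*

Proof: The implications from (1) to (2) and from (2) to (3) are immediate.

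Assume (3). Since $\mathcal M$ is regular, so is $\mathcal I$. Since $\mathcal N$ and $\mathcal M$ are complementary, $\mathcal I$ is complementary to each of them. Thus one identifiable class has a null complement and another has a meager complement. Their union gives (4).

Under (4), the three ideals are regular and pairwise complementary. Corollary 8 and Theorem 7 give (1). ☒

## 4 Suitable Identification Types

For the usual identification types, the complement of an identifiable class is neither null nor meager [FFG+95]. We therefore turn to approximate inference. Measuring a final program by the density of its correct values goes back to Royer [Roy86] and to Smith and Velauthapillai [SV90]. We use variants in which the final program must be total, and we allow teams of any finite size [Smi82].

**Definition 4** *Given a notion of closeness, a class $U$ is identifiable if there are finitely many IIMs such that, on each $f\in U$, one of them converges to a program for some $g\in\mathcal R$ close to $f$. Four types arise as follows.*

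| type | $g$ is close to $f$ if $\{x:f(x)=g(x)\}$ |
|---|---|
| $TEAM$ | is all of $\mathbb N$ |
| $LOW$ | has positive lower density |
| $UP$ | has upper density 1 |
| $RUN$ | includes arbitrarily long intervals |

$TEAM$ is ordinary $EX$-identification by finite teams, and it is included in the other three. All four are countably generated ideals that contain the enumerable classes. To diagonalize against them we use the following notion.

**Definition 5** *Consider a family of coded trees, each decidable uniformly in its code. It is* evasive *for a type if, from a code of a tree $T$ in the family, a node $\sigma'\in T$ and a program for some $g\in\mathcal R$, one can compute a code of a tree $T'\subseteq T$ in the family whose paths extend $\sigma'$ and are not close to $g$.*

**Lemma 11** *The wide trees are evasive for $TEAM$ and $LOW$. The betting trees are evasive for $TEAM$ and $UP$. Some nonempty family is evasive for $RUN$.*

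Proof: Let $T$ be wide. Build $T'$ in stages, starting from $\sigma'$. At stage $m$, extend each leaf to a string $\tau$ that is $m$-free in $T$. Continue to length $m|\tau|$ by bits that disagree with $g$. Then extend once more to an $m$-free string, and use this as the chosen extension of the leaf. The result is a wide subtree of $T$. For each $m$, each of its paths has a prefix of length at least $m$ on which the proportion of agreement with $g$ is at most $1/m$. So the agreement has lower density 0.

Let $T$ be the betting tree with code $(\sigma,d,r)$. We may assume $\sigma\sqsubseteq\sigma'$. Let $d_g$ start with capital 1 and bet only at odd positions. There it multiplies its capital by $3/2$ on agreement with $g$ and by $1/2$ on disagreement. If $f{\restriction}n$ has $z$ disagreements with $g$, then $d_g(f{\restriction}n)\ge(3/2)^{\lfloor n/2\rfloor}3^{-z}$. So $d_g$ is unbounded on $f$ whenever the agreement has upper density 1. Choose a rational $\varepsilon>0$ with $(d+\varepsilon d_g)(\sigma')<1$. Then $(\sigma',d+\varepsilon d_g,r)$ codes a betting subtree of $T$ on which $d_g$ is bounded.

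For $RUN$, let $(\sigma,j,h)$, with $h\in\mathcal R$ given by a program, code the following tree. Its paths are the sequences that extend $\sigma$ and agree with $h$ at every $x\ge|\sigma|$ not divisible by $2^j$. Again assume $\sigma\sqsubseteq\sigma'$. Put $h'(x)=1-g(x)$ if $x\equiv2^j\pmod{2^{j+1}}$, and $h'(x)=h(x)$ otherwise. The subtree with code $(\sigma',j+1,h')$ is as required. ☒

The next lemma adapts the locking argument of Blum and Blum [BB75]. Its uniformity will be needed in Section 5. We write $\emptyset'$ for the halting problem.

**Lemma 12** *Let $\mathcal I$ be one of the four types, let $U\in\mathcal I$, and fix a family that is evasive for $\mathcal I$. There are finitely many partial $\emptyset'$-recursive functions $\gamma_a$ with the following property. For every code $t$ of a tree $T$ in the family, some $\gamma_a(t)$ is a program for a uniformly recursive sequence of distinct functions in $[T]-U$.*

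Proof: Let a team of $k$ machines identify $U$. Say that $L$ is *locked* at a node $\sigma$ of a tree if $L(\tau)=L(\sigma)$ for every node $\tau\sqsupseteq\sigma$.

Start with $T$ and call all the machines active. As long as some active machine is locked at some node of the current tree, perform the following round.

- Take the first such pair $(L,\sigma)$ in a fixed effective listing.
- Let $g$ be the function computed by $L(\sigma)$ if that function is in $\mathcal R$. Otherwise let $g$ be the constant 0.
- Pass to the subtree that Definition 5 provides for $\sigma$ and $g$, and make $L$ inactive.

On every path of the new tree, $L$ converges to $L(\sigma)$ and fails. After at most $k$ rounds we reach a tree $T^*$ in which no active machine is locked anywhere.

Effectively choose pairwise incomparable nodes $\sigma_0,\sigma_1,\dots$ of $T^*$. Extend $\sigma_n$ to a path $f_n$ by repeating the following cycle. Move to a child in $T^*$. Then, for each active machine in turn, search for an extension in $T^*$ at which its output differs from its current output, and move there. Every search ends, and no active machine converges on $f_n$. The $f_n$ are distinct, uniformly recursive and outside $U$.

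Let $a$ be the binary string with one bit for each round, recording whether $L(\sigma)$ computed a member of $\mathcal R$. Being locked at a given node is a $\Pi^0_1$ condition. Hence, given $t$ and $a$, the rounds can be carried out with oracle $\emptyset'$, and a program for $(n,x)\mapsto f_n(x)$ can be produced. This procedure defines $\gamma_a(t)$ for the finitely many $a$ of length at most $k$. ☒

**Theorem 13** *The types $TEAM$, $LOW$, $UP$ and $RUN$ are regular, smooth and powerful.*

Proof: By Lemmas 11 and 12, the complement of an identifiable class includes an infinite enumerable class. This gives regularity and smoothness.

For each program $e$ that computes a martingale, take the leftmost path of the tree given by Lemma 3 for the string $0^e1$ and the witness $e$. These functions form a class that is not null. It is $EX$-identifiable, because $e$ can be read from the input. In the same way we get an $EX$-identifiable class that is not meager. The union of the two belongs to $TEAM$. ☒

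One can also dispense with teams by using prediction in the style of [BF72]. A *predictor* is a total recursive map from strings to bits, read as a guess at the next value. Let $STREAK$ consist of the classes $U$ for which one predictor makes arbitrarily long runs of correct guesses on each $f\in U$.

**Theorem 14** *$RUN$ and $STREAK$ are smooth and powerful types that satisfy all the conditions of Theorem 10.*

Proof: The class $Y$ of Lemma 2 belongs to both types: conjecture the constant function 1, or always predict 1. Its complement is null and meager, so $Y$ itself is neither. For $RUN$, Theorem 13 supplies the rest.

$STREAK$ is countably generated and closed under subclasses. It contains every enumerable class $\{f_0,f_1,\dots\}$: on input $\sigma$, follow the first $f_n$ with $n\le|\sigma|$ that extends $\sigma$, and guess 0 if there is none.

For unions, combine two predictors by following one until it errs, then following the other until it errs, and so on. During a run of $n$ correct guesses by either predictor, the combined predictor errs at most once. It therefore has a correct run of length at least $(n-1)/2$.

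Finally, the functions that contradict a given predictor at every even position are the recursive paths of a tree. By Lemma 2(1), $STREAK$ is regular, and hence smooth. ☒

## 5 Applications

We now compute the complexes of the remaining types. By Theorem 9, this determines all of their set-theoretic relations to measure and category.

**Lemma 15** *Let $\mathcal I$ be a type from Definition 4. If the wide trees are evasive for $\mathcal I$, then $c_1,c_2\in\Delta(\mathcal I)$. If the betting trees are evasive for $\mathcal I$, then $c_3,c_4\in\Delta(\mathcal I)$.*

Proof: Put $(\mathcal P,\mathcal Q)=(\mathcal N,\mathcal M)$ in the first case and $(\mathcal P,\mathcal Q)=(\mathcal M,\mathcal N)$ in the second. For a witness $e$ of a class in $\mathcal Q$, let $T_e$, with code $t_e$, be the tree of Lemma 3 for the string $0^e1$. It is thin and belongs to the evasive family.

For both chains, begin with a class $A_0\in\mathcal P$ whose complement lies in $\mathcal Q$. The class removed at the first step of Definition 2 has the form $Z\cup U$, with $Z\in\mathcal Q$ and $U\in\mathcal I$. Enlarging $Z$, we may assume $\mathcal R-A_0\subseteq Z$.

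*The chain through $NM$.* Let $e$ be a witness for $Z$ and put $A_1=[T_e]-U$. This class is null and meager, and it lies in $A_0-(Z\cup U)$. For any $B\in\mathcal I$, Lemma 12 applied to $U\cup B$ gives an infinite enumerable subclass of $A_1-B$. That subclass is in all three ideals, so $(NMI)$ is realized in $A_1-B$.

*The chain through $NI$ or $MI$.* Apply Lemma 12 to $U$. For every witness $e$, choose $a(e)$ such that $\gamma_{a(e)}(t_e)$ lists an infinite class $D_e\subseteq[T_e]-U$. Let $V=\bigcup_eD_e$.

We claim that $V\in TEAM$. By the limit lemma, each map $e\mapsto\gamma_a(t_e)$ has a total recursive approximation that converges to it wherever it is defined. On an input of length $s$ that begins with $0^e1$, the machine $L_a$ computes the $s$-th approximation $u$. It then looks for the least $n\le s$ such that running $u$ for $s$ steps on each $(n,x)$ with $x<s$ reveals no conflict with the input. It outputs the canonical program that on $x$ runs $u$ on $(n,x)$. In all other cases it outputs 0. The machine $L_{a(e)}$ $EX$-identifies $D_e$, which proves the claim.

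Put $A_1=V-Z$. Then $A_1\in\mathcal P\cap\mathcal I$ and $A_1\subseteq A_0-(Z\cup U)$. For any $B\in\mathcal Q$, let $e$ be a witness for $Z\cup B$. Then $D_e\subseteq A_1-B$, so $(NMI)$ is realized in $A_1-B$. ☒

**Theorem 16** *The four types have the following complexes and symmetries.*

| type | maximal realized chains | nontrivial symmetries |
|---|---|---|
| $TEAM$ | $c_1,c_2,c_3,c_4$ | measure $\leftrightarrow$ category only |
| $LOW$ | $c_1,c_2,(MI,NMI)$ | category $\leftrightarrow$ identifiability only |
| $UP$ | $c_3,c_4,(NI,NMI)$ | measure $\leftrightarrow$ identifiability only |
| $RUN$ | $(NM,NMI),(NI,NMI),(MI,NMI)$ | all five |

Proof: The complex of $TEAM$ is given by Lemmas 11 and 15, and that of $RUN$ by Theorem 14 and Corollary 8.

For $LOW$, Lemmas 11 and 15 give $c_1$ and $c_2$. Every member of $\mathcal R-W$ is close to the constant 0, so $\mathcal R-W\in\mathcal M\cap LOW$. If $B$ is null, then $\mathcal R-(W\cup B)$ includes an infinite enumerable class by Lemmas 2 and 3. Hence $(MI,NMI)$ is realized. Moreover, $\mathcal R=W\cup(\mathcal R-W)\in\mathcal B(M)$, so by $(*)$ the singleton $M$ occurs in no realized chain. Every remaining subchain of $c_1,\dots,c_4$ is a subchain of one of the three listed.

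For $UP$, every member of $W$ is close to the constant 1. The same argument applies with measure and category exchanged.

The last column is read off from the complexes. ☒

Theorem 22 of [FS97] asserts, with a sketch of proof, that measure and category can be exchanged while identifiability stays fixed. The first row proves this for finite teams. The second and third rows show that it does not hold for all smooth and powerful types. For $LOW$, for example, $\mathcal R$ is the union of a null class and an identifiable class, but it is not the union of a meager class and an identifiable class. On the other hand, $LOW$ allows category and identifiability to be exchanged. This is Assertion 23 of [FS97], which fails for teams.

The classification also compares different types. Let $PROC$ be $EX$-identification with procrastination on mind changes [FS93]. Here the machine starts with some constructive ordinal and must lower it at every mind change. This type is countably generated, and it is smooth [FS97, Section 4].

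**Theorem 17** *There is a bijection of $\mathcal R$ that preserves $\mathcal N$, preserves $\mathcal M$ and carries $PROC$ onto $TEAM$.*

Proof: By Theorems 9 and 16, it suffices to realize $c_1,\dots,c_4$ for $PROC$. We use two observations.

First, given a tree $T$, effectively choose infinitely many pairwise incomparable nodes, and let $D(T)$ consist of the leftmost paths through them. This class is infinite and enumerable. It can be identified with a single conjecture, uniformly in $T$, by waiting until the input extends one of the nodes.

Second, if $U\in PROC$, then every tree $T$ has a node through which no member of $U\cap[T]$ passes. Indeed, the machine for $U$ is locked at some node, since otherwise it would change its mind infinitely often along a path. At most one member of $U\cap[T]$ passes through that node, and some further node avoids it.

Take $A_0$, $Z$ and $U$ as in the proof of Lemma 15. For the chain through $NM$, use the same class $A_1=[T_e]-U$. Given $B\in PROC$, apply the second observation to $U\cup B$ and $T_e$, and then apply the first to the part of $T_e$ passing through the resulting node. This realizes $(NMI)$ in $A_1-B$.

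For the other chain, choose a string $\rho$ that no member of $U$ extends. For each witness $e$, let $T'_e$ be the tree of Lemma 3 for the string $\rho0^e1$. The class $V=\bigcup_eD(T'_e)$ is disjoint from $U$ and can be identified with a single conjecture. Put $A_1=V-Z$. Given $B\in\mathcal Q$ and a witness $e$ for $Z\cup B$, we have $D(T'_e)\subseteq A_1-B$, as required. ☒

## 6 Extended Triality and Learning with Confidence

A *confidence machine* [BFS96] reads a function and outputs programs together with rational belief levels in $[0,1]$. The levels attached to any one program never decrease. Let $\varphi$ be an acceptable programming system, and let $\min_\varphi f$ be the least $\varphi$-program for $f$. The machine *learns the minimal program* of $f$ if $\min_\varphi f$ is the only program whose levels on $f$ have supremum 1.

The type $RMCEX_\varphi$ of [FS97] requires this on the class being identified. It also imposes a reliability condition outside that class, which we shall not need.

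For the full binary tree, the next result is due to [BFS96], as quoted in [FS97, Theorem 10]. A related theorem of Kinber treats $EX$-identification of nearly minimal programs for the functions of finite support; see [Che82]. We need arbitrary trees.

**Theorem 18** *For every acceptable $\varphi$ and every tree $T$, no confidence machine learns the minimal programs of all members of $[T]$.*

Proof: Suppose some machine does. For $\tau\in T$, let $f_\tau$ be the leftmost path through $\tau$. A $\varphi$-program $b(\tau)$ for $f_\tau$ can be computed from $\tau$.

By the recursion theorem there is a program $e$ that acts as follows. It keeps a growing node $\tau\in T$, initially empty, and defines $\varphi_e$ to extend $\tau$. It works in phases. At the start of a phase it fixes $f=f_\tau$ and $b=b(\tau)$. It then repeatedly searches in parallel for the following two events and acts on the first one found.

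(a) On input $f$, the machine gives some $p$ with $e<p\le b$ a level above $1-2^{-|\tau|}$. In this case, extend $\tau$ by the next bit of $f$ and continue the phase.

(b) Some $q\le e$ has $\rho0\sqsubseteq\varphi_q$, where $\rho$ is the shortest node with $\tau\sqsubseteq\rho\sqsubseteq f$ that has two children. In this case, set $\tau=\rho1$ and begin a new phase.

Since $f$ is leftmost, $\rho0\sqsubseteq f$ in (b). Once $q$ has caused (b), $\varphi_q$ conflicts with $\tau$ forever. So each $q\le e$ causes (b) at most once, and there is a last phase. Let $f$ and $b$ belong to that phase.

Suppose $\min_\varphi f\le e$. The levels of the finitely many programs $p$ with $e<p\le b$ are then bounded away from 1, so (a) occurs only finitely often. The next search finds (b), because $q=\min_\varphi f$ qualifies. This is impossible in the last phase.

Hence $e<\min_\varphi f\le b$. Now every search ends, and in the last phase it must end with (a). Thus $\varphi_e=f$, which contradicts $e<\min_\varphi f$. ☒

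**Corollary 19** *For every acceptable $\varphi$, the complement of an $RMCEX_\varphi$-identifiable class is neither null nor meager. Hence Assertions 20 and 21 of [FS97] are false for $RMCEX_\varphi$.*

Proof: By Lemma 3, a class with a null or meager complement includes some $[T]$, and Theorem 18 applies. Either assertion would turn the complementarity of $\mathcal N$ and $\mathcal M$ into the complementarity of $\mathcal M$ and $RMCEX_\varphi$. ☒

## 7 Directions for Further Research

Like the mappings of [FS97], ours are obtained non-effectively. We do not know which oracles can compute, on programs, a mapping that satisfies Theorem 10.

Theorem 7 applies to any finite number of countably generated ideals. It reduces the joint study of several identification types, or of several resource-bounded versions of measure and category, to the computation of one finite complex. It would be interesting to learn whether some of the chains in the resource-bounded setting express open problems of complexity theory.
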